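# The Smallest State Space That Can Be Learned from Raw Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before a Markov Decision Process (MDP) can be fitted to time series data, the raw observations must be grouped into states. If the data come from a finite MDP whose state is a function of the observation, one would like to learn that function with no list of candidates, no function class and no knowledge of the number of states. Weakly consistent algorithms avoid merging different states in the limit, but they are free to split one state into many.

We determine exactly how much splitting is unavoidable. For every finite MDP without redundant states, the least number of states that a weakly consistent algorithm can guarantee equals an explicit algebraic invariant, which we call the renewal number. It equals the true number of states for reversible, strictly monotone and many low rank systems. It is infinite for a two-state contextual bandit, and it is six for a certain five-state MDP. One algorithm attains it for all MDPs at once, by setting its merging tolerance according to the measured failure of the Markov property. Finally, for any prior knowledge described by polynomial inequalities, we give a necessary and sufficient condition for the correct state space to be learnable.

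**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Markov Processes; I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Model Construction, Markov Decision Processes, State Aggregation, Consistency

## 1. INTRODUCTION

Planning algorithms take a state space as input, and their cost grows with its size. A state space that is too coarse loses the Markov property, while one that is too fine spreads the data over states that behave identically. It is therefore desirable to learn the smallest correct state space from the data.

We study the scenario of Hallak, Di-Castro and Mannor [10]. A trajectory is recorded from a finite MDP, and each observation determines the hidden state through an unknown function. They call a model construction algorithm *weakly consistent* if its probability of merging observations from different states vanishes. They also note that giving every observation its own state meets this requirement. This leaves the main question open: *Can a weakly consistent algorithm converge to the correct state space, and if not, how small a state space can it guarantee?*

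We answer the question for every finite MDP. Call a distribution over states a *renewal distribution* if, when the present state is drawn from it, the previous step and the next step are independent. Point masses have this property, but mixtures can have it too. The *renewal number* counts the different next-step laws that renewal distributions produce. For an MDP without aliased states, our main result reads

$$\min_{\text{weakly consistent algorithms}}\ \ \max_{\text{observation laws}}\ \ \limsup_{T\to\infty}\ (\text{number of states returned})\;=\;\text{renewal number}.$$

The lower bound holds because states that are finely interleaved in renewal proportions look like one new state for an arbitrarily long time.

The upper bound requires a new criterion. Aggregation tests usually have a tolerance that reflects sampling noise. The cells of a learned partition also mix states, and this bias vanishes at an unknown rate. We measure it by how far the cells are from being Markovian. We prove that a nearly pure, nearly Markovian reading of the state is close to an exactly Markovian one, uniformly in the number of cells. Thus renewal mixtures are the only bias that escapes the measurement.

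Section 2 gives the setup and Section 3 discusses earlier work. Section 4 proves the lower bound. Section 5 introduces the criterion, and Section 6 turns it into an optimal construction algorithm. Section 7 derives the formula above. Section 8 characterizes the model families on which exact construction is possible. Section 9 contains examples and Section 10 concludes.

## 2. SETUP

*Definition 1.* A *model* is a tuple $M=(\mathcal S,\mathcal U,\mathcal R,P)$, consisting of finite sets of states, actions and rewards and a transition law $P(r,s'|s,u)$. An *environment* of $M$ assigns to each state $s$ a Borel probability measure $q_s$ on the observation space $\mathcal O=[0,1)$.

At time $t$ the hidden state $s_t$ emits an observation $o_t\sim q_{s_t}$ using fresh randomness. An action $u_t$ is taken, and $(r_t,s_{t+1})$ is drawn from $P(\cdot|s_t,u_t)$. We write $z_t=(u_t,r_t)\in\mathcal Z$, and the data are $D_T=(o_1,z_1,\dots,o_T,z_T)$. Every Euclidean space is Borel isomorphic to $[0,1)$, so this choice of $\mathcal O$ loses nothing. Unlike [10], we allow the reward and the next state to be dependent, although our counterexamples do not use this freedom.

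*Assumption 1.* The actions are independent and uniform. The resulting state chain is irreducible and starts from its stationary law $\pi$.

*Assumption 2.* The measures $q_s$ are concentrated on disjoint Borel sets.

Throughout, $\|\cdot\|$ is the entrywise $\ell^1$ norm and $\pi_{\min}=\min_s\pi(s)$. By stationarity we may use negative times. The *exit law* and the *entrance law* of a state are

$$K_s(z,s')=\frac{P(r,s'|s,u)}{|\mathcal U|},\qquad B_s(s^-,z)=\frac{\pi(s^-)K_{s^-}(z,s)}{\pi(s)}.\tag{1}$$

Given $s_0=s$, the steps $(s_{-1},z_{-1})$ and $(z_0,s_1)$ are independent, with laws $B_s$ and $K_s$.

*Definition 2.* A partition of $\mathcal S$ is a *bisimulation* if $K_s(z,C)=K_{s'}(z,C)$ for every $z$, every block $C$ and all $s,s'$ in a common block. States in the same block of the coarsest bisimulation [8] are *aliased*. The *correct state map* $F^*$ sends an observation to the aliasing class of its state.

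For a Borel map $F$ on $\mathcal O$ with finite range, and independent stationary observations $o,o'$, put

$$\mathrm{merge}(F)=\Pr\big(F(o)=F(o'),\ F^*(o)\ne F^*(o')\big),$$
$$\mathrm{split}(F)=\Pr\big(F(o)\ne F(o'),\ F^*(o)=F^*(o')\big).$$

*Definition 3.* A *construction algorithm* measurably maps $D_T$ to such a map $F_T$. Following [10], it is *weakly consistent on* $M$ if $\mathbb E\,\mathrm{merge}(F_T)\to0$ in every environment of $M$. It is *weakly consistent* if this holds for every model.

*Definition 4.* A *size* $\Omega$ is one of two quantities: the number of values $\#(F)$, or the fragmentation $\Gamma(F)=\Pr(F(o)\ne F(o'))$. We write $\Omega(M)=\Omega(F^*)$.

Fragmentation measures the error that weak consistency ignores, since

$$\mathrm{split}(F)=\Gamma(F)-\Gamma(M)+\mathrm{merge}(F).\tag{2}$$

If $\#(F)<\#(M)$, then two aliasing classes share their most likely value of $F$, and so $\mathrm{merge}(F)\ge(\pi_{\min}/|\mathcal S|)^2$. Together with (2), this shows that for both sizes weak consistency on $M$ implies

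$$\Pr\big(\Omega(F_T)\ge\Omega(M)-\epsilon\big)\to1\quad\text{for every }\epsilon>0.\tag{3}$$

*Example 1.* There is one action, the states are independent fair bits, and $r_t=s_t$. Suppose that in some region of $\mathcal O$ one percent of the rewards equal 1. The region might belong to state 0 and contain tiny islands of state 1. It might instead be a third state, whose reward is 1 with probability 0.01. A weakly consistent algorithm must eventually accept the second explanation unless it finds the islands.

## 3. PREVIOUS WORK

Hallak et al. [10] select among finitely many candidate state spaces by testing for aliased states. They also give a median splitting algorithm that is weakly consistent under an additional assumption, with no bound on its number of states. Finite sample guarantees for selection by comparisons were developed by Jiang et al. [12] and Xie and Jiang [20].

Assumption 2 defines what is now called a block MDP. Du et al. [7] and Misra et al. [16] learn the state map from a realizable function class, and Jedra et al. [11] treat finite observation spaces. Bennouna et al. [2] learn minimal representations of deterministic systems. We place no restriction on the state map.

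The closest positive result is due to Lehéricy [15]. He consistently estimates the order of a nonparametric hidden Markov model whose transition matrix is invertible and whose emission densities are linearly independent. In our setting invertibility is a special case of the first condition in Section 9.1. To our knowledge, the optimal size was not known without such an assumption.

On the negative side, Zhang et al. [21] show that passive logs can fail to identify a quotient MDP because two models produce the same law. In our setting the law of the data always determines $F^*$, so the obstruction is different. Our lower bound borrows the classical device of hiding structure at scales that the sample cannot resolve; see Devroye [5], Donoho [6], and Shah and Peters [18].

Conditions for a function of a Markov chain to be Markovian go back to Kemeny and Snell [13]; see also Gurvits and Ledoux [9]. States with equal entrance laws are called backward kinematically inseparable in [16]. Violations of the Markov property have served as a diagnostic [17, 19] and have motivated training objectives [1]. Here they determine the aggregation tolerance.

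## 4. LIMITS OF WEAKLY CONSISTENT CONSTRUCTION

We first describe the models that $M$ can imitate.

*Definition 5.* A *channel* $W(y|s)$ reads each state $s_t$ independently as a symbol $y_t$ in a finite set $\mathcal Y$. Put $p_y(s)=\pi(s)W(y|s)$ and $\bar p_y=p_y/\|p_y\|$, ignoring symbols of probability zero. The *impurity* of $W$ is

$$\lambda(W)=\min_{g:\mathcal Y\to\mathcal S}\ \max_s\ \Pr\big(g(y_0)\ne s\mid s_0=s\big).$$

*Definition 6.* For a nonnegative vector $p$ on $\mathcal S$, let $N(p)=\sum_sp(s)\,B_s\otimes K_s$. We call $p$ a *renewal vector* if $N(p)$ has rank at most one, and a *renewal distribution* if also $\|p\|=1$. A *renewal channel* is a channel for which every $p_y$ is a renewal vector.

For a distribution $p$, write $K_p=\sum_s p(s)K_s$ and $B_p=\sum_s p(s)B_s$. Then $p$ is a renewal distribution exactly when the following matrix vanishes:

$$N(p)-B_p\otimes K_p=\tfrac12\sum_{s,s'}p(s)p(s')\,(B_s-B_{s'})\otimes(K_s-K_{s'}).\tag{4}$$

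LEMMA 1. *If $W$ is a renewal channel, then $(y_t,z_t)$ is the process of a model $M^W$ that satisfies Assumption 1. Its states are the symbols, and the exit law of $y$ is $(z,y')\mapsto\sum_{s'}K_{\bar p_y}(z,s')W(y'|s')$.*

PROOF. By (1), the law of $s_t$ given all earlier symbols, actions and rewards has the form $s\mapsto\pi(s)\langle h,B_s\rangle$ for some $h\ge0$. At the first step we take $h=1$. The conditional probability of $(y_t,z_t,s_{t+1})=(y,z,s')$ is therefore $(h^\top N(p_y))(z,s')$. Since $N(p_y)$ has rank one, this vector is proportional to $K_{\bar p_y}$ for every $h$. This proves the Markov property and the formula.

Actions remain uniform because $K_{\bar p_y}$ is a mixture of exit laws. The symbol chain is stationary. It is irreducible because for any two symbols, $\Pr(y_0=y,\,y_t=y')>0$ for some $t\ge1$. □

*Definition 7.* The *forced size* of $M$ is

$$\overline\Omega(M)=\lim_{\delta\downarrow0}\ \sup\{\Omega(M^W):\ W\text{ is a renewal channel},\ \lambda(W)\le\delta\}.\tag{5}$$

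The identity channel shows that $\overline\Omega(M)\ge\Omega(M)$.

THEOREM 1. *Let $W_j$ be renewal channels of $M$ with $\lambda(W_j)\to0$ and $\Omega(M^{W_j})\to\omega\in[0,\infty]$. Suppose that an algorithm is weakly consistent on every $M^{W_j}$. Then there are deterministic times $T_1<T_2<\cdots$ and an environment of $M$, with observations uniform on $[0,1)$, such that*

$$\liminf_{i\to\infty}\Omega(F_{T_i})\ge\omega\quad\text{almost surely}.$$

PROOF. A *layout* is a Borel map $\sigma:[0,1)\to\mathcal S$ such that $\sigma^{-1}(s)$ has measure $\pi(s)$. It defines the environment in which $q_s$ is uniform on $\sigma^{-1}(s)$. In this environment $D_T$ has density

$$\sum_{s_1,\dots,s_T}\Pr(s_1,z_1,\dots,s_T,z_T)\prod_{t=1}^T\frac{\mathbf 1\{\sigma(o_t)=s_t\}}{\pi(s_t)}.\tag{6}$$

If two layouts differ on a set of measure $\epsilon$, then coupling the observations shows that the probabilities of any event in $D_T$ differ by at most $T\epsilon/\pi_{\min}$.

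Start with $T_0=1$ and a layout $\sigma_0$ that gives each state one interval. Suppose that $T_{i-1}$ and a step function layout $\sigma_{i-1}$ have been chosen. Take $W=W_j$ with $j\ge i$ and $\lambda(W)\le2^{-i}/T_{i-1}$. Cut each $\sigma_{i-1}^{-1}(s)$ into finite unions of intervals $I_{s,y}$ of measure $p_y(s)$, and put $I_y=\bigcup_sI_{s,y}$.

The map $y(\cdot)$ that sends $I_y$ to $y$ is a layout for $M^W$. By (3), there is $T_i>T_{i-1}$ such that in this environment of $M^W$ the event

$$E_i=\{\Omega(F_{T_i})\ge\Omega(M^W)-2^{-i}\}$$

has probability greater than $1-2^{-i}$. All layouts have uniform observations, so $E_i$ is the same set of trajectories in all of them.

We now imitate this environment by $M$. Cut each interval of $I_y$ into $n$ equal parts, and divide each part among the states in the proportions $\bar p_y$. This gives a layout $\sigma^{(n)}$ of $M$. As $n\to\infty$, the function $\mathbf 1\{\sigma^{(n)}=s\}/\pi(s)$ converges weak-* in $L^\infty$ to the function that equals $W(y|s)/\|p_y\|$ on $I_y$.

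The densities (6) at time $T_i$ are uniformly bounded and their integrals over boxes converge, so they also converge weak-*. By Lemma 1, the limit is the density in the environment of $M^W$. For large $n$, the event $E_i$ therefore has probability greater than $1-2^{-i}$ under $\sigma^{(n)}$. Let $\sigma_i$ be such a layout.

Let $g$ attain $\lambda(W)$. Each of $\sigma_{i-1}$ and $\sigma_i$ differs from $g(y(\cdot))$ on a set of measure $\Pr(g(y_0)\ne s_0)\le\lambda(W)$. Hence they differ from each other on measure at most $2^{1-i}/T_{i-1}$. The layouts thus converge almost everywhere to a layout $\sigma$, which differs from $\sigma_i$ on measure at most $2^{1-i}/T_i$. Under $\sigma$,

$$\Pr(E_i^c)\le2^{-i}(1+2/\pi_{\min}).$$

The Borel–Cantelli lemma completes the proof. □

**Discussion:** The theorem also covers algorithms that randomize or choose their own actions. For such an algorithm, $\Pr(E_i)$ is still the integral of (6) against a fixed bounded function, and the coupling bound is unchanged.

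COROLLARY 1. *(a) For every weakly consistent algorithm, the two-state model of Example 1 has an environment in which $\limsup_T\#(F_T)=\infty$ and $\limsup_T\Gamma(F_T)=1$ almost surely.*

*(b) No algorithm makes both $\mathrm{merge}(F_T)$ and $\mathrm{split}(F_T)$ vanish in probability in all environments with at most three states.*

PROOF. In Example 1 we have $B_0=B_1$, so every channel is a renewal channel. Symbols with different values of $\bar p_y(1)$ have different reward laws and are not aliased.

For (a), use $2n$ equally likely symbols whose values of $\bar p_y(1)$ are $i/n^2$ and $1-i/n^2$, for $1\le i\le n$. As $n\to\infty$ the impurity vanishes and $\Gamma(M^W)\to1$. Apply Theorem 1, and note that $\Gamma(F)\le1-1/\#(F)$.

For (b), use three symbols with values $0,\epsilon,1$ and probabilities $\frac{1+\epsilon}4,\frac14,\frac{2-\epsilon}4$. As $\epsilon\to0$ we have $\Gamma(M^W)\to5/8$, whereas $\Gamma(M)=1/2$. Apply Theorem 1 and (2). □

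Thus every weakly consistent algorithm can be driven arbitrarily close to the trivial one that separates all observations.

## 5. MEMORY BASED CRITERION

In this section we are given a candidate $G:\mathcal O\to\mathcal Y$ with $m$ cells, and must decide which cells to merge. The candidate need not be correct, and Assumption 2 is not used. It defines a channel $W(y|s)=q_s(G^{-1}(y))$.

Let $J_W$ be the law of the *window* $(y_{-1},z_{-1},y_0,z_0,y_1)$. Let $\hat J$ be the empirical law of the windows in $D_T$.

For a nonnegative matrix $A$ with row sums $a$ and column sums $b$, put $\mathrm{dep}(A)=\big\|A-a\otimes b/\|A\|\big\|$, with $\mathrm{dep}(0)=0$. This function is homogeneous and vanishes exactly when $A$ has rank at most one. It is 4-Lipschitz, because each partial derivative of $a\otimes b/\|A\|$ is a sum of three terms of norm one.

*Definition 8.* The *memory* of a window law $J$ is $\Delta(J)=\sum_y\mathrm{dep}(J_y)$. Here $J_y$ is the slice $y_0=y$, with rows $(y_{-1},z_{-1})$ and columns $(z_0,y_1)$. The *aliasing error* of a map $f$ on $\mathcal Y$ is

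$$\beta(J,f)=\mathbb E_J\big\|\mathrm{Law}(z_0,f(y_1)\mid y_0)-\mathrm{Law}(z_0,f(y_1)\mid f(y_0))\big\|.$$

The aliasing error is also a sum of terms $\mathrm{dep}(A_x)$, one for each value $x$ of $f$. The matrix $A_x$ is the joint law of $y_0\in f^{-1}(x)$ and $(z_0,f(y_1))$. Hence

$$|\Delta(J)-\Delta(J')|\le4\|J-J'\|,\qquad|\beta(J,f)-\beta(J',f)|\le4\|J-J'\|.\tag{7}$$

Put $\xi=(m^3/T)^{1/4}$ and $\tau(x)=1/\log(2+1/x)$. As $x\downarrow0$, we have $\tau(x)\to0$ and $\tau(x)/x^\alpha\to\infty$ for every $\alpha>0$. The criterion is

$$\hat f\in\arg\min\big\{\hat\Omega(f):\ \beta(\hat J,f)\le\tau\big(\Delta(\hat J)+\xi\big)\big\},\tag{8}$$

where $\hat\Omega(f)$ is the size of $f$, with probabilities computed under the $y_0$-marginal of $\hat J$. The identity map is always feasible.

The analysis uses four lemmas.

LEMMA 2. *If $\lambda(W)\le1/4$, then $\|vW\|\ge\|v\|/2$ for every signed vector $v$ on $\mathcal S$, and*

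$$\tfrac14\sum_y\mathrm{dep}(N(p_y))\le\Delta(J_W)\le4\lambda(W).$$

PROOF. Let $g$ attain $\lambda(W)$. Applying $W$ and then $g$ moves $v$ by at most $2\lambda(W)\|v\|$, and applying $g$ does not increase norms. This proves the first claim.

The slice of $J_W$ at $y$ is obtained from $N(p_y)$ by applying $W$ to $s_{-1}$ and to $s_1$. This operation commutes with forming the product of the marginals, and it multiplies norms by a factor between $1/4$ and $1$. The lower bound follows.

For the upper bound, $N$ has rank at most one on vectors supported on a single state. Hence $\mathrm{dep}(N(p_y))\le4\sum_{s\ne g(y)}p_y(s)$, and we sum over $y$. □

The next lemma shows that any vanishing tolerance is safe.

LEMMA 3. *For every $M$ and $\epsilon>0$ there is $\delta>0$ with the following property. If $\lambda(W)\le\delta$ and $\beta(J_W,f)\le\delta$, then some function of $f(y_0)$ equals the aliasing class of $s_0$ with probability at least $1-\epsilon$, conditionally on each value of $s_0$.*

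PROOF. Suppose the conclusion fails along a sequence of pairs $(W,f)$ with $\lambda,\beta\to0$. Put $x_t=f(y_t)$, and let $V(x|s)$ be the law of $x_0$ given $s_0=s$. Let $L_s$, $L^y$ and $L^{[x]}$ be the laws of $(z_0,x_1)$ given $s_0=s$, given $y_0=y$ and given $x_0=x$, respectively.

We have $L^y=\sum_s\bar p_y(s)L_s$. Two conditionally independent draws from $\bar p_{y_0}$ differ with probability at most $2\lambda$. Therefore

$$\mathbb E\|L_{s_0}-L^{y_0}\|\le4\lambda,\tag{9}$$

and so $\mathbb E\|L_{s_0}-L^{[x_0]}\|\le4\lambda+\beta$. Define the overlap $\theta(s,s')=\sum_x\min\{V(x|s),V(x|s')\}$. The triangle inequality gives

$$\theta(s,s')\,\|L_s-L_{s'}\|\le(4\lambda+\beta)/\pi_{\min}.$$

Pass to a subsequence on which all overlaps converge. Let $\approx$ be the equivalence relation generated by the pairs with a positive limit. Then $\|L_s-L_{s'}\|\to0$ whenever $s\approx s'$.

Let $\hat s(x)$ maximize $V(x|s)$ over $s$. Since $\Pr(\hat s(x_0)=s'\mid s_0=s)\le\theta(s,s')$, we have $\hat s(x_0)\approx s_0$ with probability tending to one. For every block $C$ of $\approx$, it follows that

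$$L_s\big(z,\{x:\hat s(x)\in C\}\big)\to K_s(z,C).$$

Thus $\approx$ is a bisimulation. So $\hat s(x_0)$ lies in the aliasing class of $s_0$ with probability tending to one, which is a contradiction. □

We use the Łojasiewicz inequality [3, Corollary 2.6.7]. It states that if $a,b\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $b$ vanishes wherever $a$ does, then $b\le Ca^\alpha$ for some $C>0$ and $\alpha\in(0,1]$.

The following lemma is the key step. Its constants do not depend on the number of symbols.

LEMMA 4. *For every $M$ there are $C>0$ and $\alpha\in(0,1]$ such that the following holds. For every channel $W$ with $\lambda(W)\le1/4$, there is a renewal channel $W'$ on the disjoint union $\mathcal Y\sqcup\mathcal S$ with*

$$\max_s\|W(\cdot|s)-W'(\cdot|s)\|\le C\,\Delta(J_W)^\alpha.$$

PROOF. Apply the Łojasiewicz inequality on the simplex of distributions on $\mathcal S$. It shows that every $p$ is within $C_0\,\mathrm{dep}(N(p))^\alpha$ of a renewal distribution. By homogeneity, there are renewal vectors $v_y$ with

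$$\|p_y-v_y\|\le C_0\|p_y\|\,\mathrm{dep}(N(\bar p_y))^\alpha.$$

The weights $\|p_y\|$ sum to one. Jensen's inequality and Lemma 2 give

$$\eta:=\frac1{\pi_{\min}}\sum_y\|p_y-v_y\|\le\frac{C_0}{\pi_{\min}}\big(4\Delta(J_W)\big)^\alpha.$$

For $y\in\mathcal Y$, set $W'(y|s)=v_y(s)/((1+\eta)\pi(s))$. For each $s$, these numbers sum to at most one and differ from $W(\cdot|s)$ by at most $2\eta$ in total. Give the remaining probability, which is at most $2\eta$, to a new symbol that only $s$ can emit.

Every symbol of $W'$ now has a renewal vector, and $W'$ is within $4\eta$ of $W$. □

LEMMA 5. *There are $C,c>0$, depending only on $M$, such that $\Pr(\|\hat J-J_W\|>\xi)\le e^{-c\sqrt T}$ whenever $T\ge Cm^3$.*

PROOF. Fix a set $E$ of windows and reveal $(s_t,y_t,z_t)$ one step at a time. For a finite irreducible chain, the sums $\sum_{t\le n}(\Pr(s_t=s'|s_0=s)-\pi(s'))$ are bounded in $n$. Hence the Doob martingale of the number of windows in $E$ has increments bounded by a constant of $M$.

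Azuma's inequality bounds $\Pr(\hat J(E)-J_W(E)>\xi/2)$ by $\exp(-c_0T\xi^2)$. There are $2^{m^3|\mathcal Z|^2}$ sets $E$, and $T\xi^2=\sqrt{m^3T}$. For large $C$, a union bound gives the claim. □

THEOREM 2. *For every $M$ and $\epsilon>0$ there are $\delta,C,c>0$ with the following property. Let $G$ be any candidate with $m$ cells and impurity at most $\delta$, and let $T\ge Cm^3$. Then, with probability at least $1-e^{-c\sqrt T}$:*

1. *$\hat f(G(o))$ determines the aliasing class of the state of a fresh observation $o$, with error probability at most $\epsilon$;*
2. *$\Omega(\hat f\circ G)\le\overline\Omega(M)+\epsilon$.*

PROOF. Work on the event $\|\hat J-J_W\|\le\xi$ of Lemma 5, and put $x=\Delta(\hat J)+\xi$. By (7) and Lemma 2,

$$\Delta(J_W)\le4x,\qquad\xi\le x\le4\delta+5\xi.$$

The choice of $\delta$ and $C$ can therefore make $x$ as small as we wish. Since $\beta(J_W,\hat f)\le\tau(x)+4x$, part 1 follows from Lemma 3.

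For part 2, take $W'$ from Lemma 4, and regard $\hat J$ as a law on the larger alphabet. A window contains three symbols, so for a constant $C_1$ of $M$,

$$\|\hat J-J_{W'}\|\le C_1x^\alpha,\qquad\lambda(W')\le\delta+C_1x^\alpha.$$

Let $f'$ send each symbol to its aliasing class in $M^{W'}$, and send symbols of probability zero to an arbitrary existing class. Then $\beta(J_{W'},f')=0$. By (7), for small $x$,

$$\beta(\hat J,f')\le4C_1x^\alpha\le\tau(x).$$

So the restriction of $f'$ to $\mathcal Y$ is feasible in (8).

When $\Omega=\#$, this gives $\#(\hat f\circ G)\le\#(M^{W'})$. When $\Omega=\Gamma$, which is 2-Lipschitz in the law of the symbol, it gives $\Gamma(\hat f\circ G)\le\Gamma(M^{W'})+2\xi+2C_1x^\alpha$. Since $\lambda(W')$ is as small as we wish, part 2 follows from (5). □

## 6. MODEL CONSTRUCTION

Theorem 2 needs only a candidate of small impurity. A fixed sequence of grids eventually supplies one.

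**Algorithm 1** Memory based model construction

```
1: Cut [0,1) into m_T equal cells, where m_T is a power of two,
   m_T tends to infinity and (m_T)^3 / T tends to zero.
2: Compute the empirical window law and its memory.
3: Merge the cells according to criterion (8).
4: Return the map F_T from observations to merged cells.
```

If $m_T^{m_T}\le T$, exhaustive search in step 3 takes time polynomial in $T$.

THEOREM 3. *Fix either size $\Omega$.*

1. *In every environment of every model $M$, Algorithm 1 satisfies almost surely*
$$\mathrm{merge}(F_T)\to0\qquad\text{and}\qquad\limsup_T\Omega(F_T)\le\overline\Omega(M).$$
2. *For every weakly consistent algorithm and every $M$, there is an environment of $M$ in which $\limsup_T\Omega(F_T)\ge\overline\Omega(M)$ almost surely.*

PROOF. The disjoint sets of Assumption 2 can be approximated by finite unions of dyadic intervals under the measure $\sum_sq_s$. Hence the impurity of the grid tends to zero, and for every $\epsilon$, Theorem 2 applies at all large $T$. Its failure probabilities are summable, and its first conclusion gives $\mathrm{merge}(F_T)\le2\epsilon$. This proves part 1.

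Part 2 is Theorem 1, applied to a sequence of channels that attains the limit in (5). □

## 7. THE RENEWAL NUMBER

We now compute the forced sizes under the standard assumption that no two states are aliased.

*Definition 9.* The *renewal number* of $M$ is

$$\rho(M)=\big|\{K_p:\ p\text{ is a renewal distribution}\}\big|\in\mathbb N\cup\{\infty\}.$$

A state $s$ is *isolated* if every renewal distribution $p$ close enough to the point mass at $s$ has $K_p=K_s$.

THEOREM 4. *Suppose that $M$ has no aliased states. Then $\overline\#(M)=\rho(M)$. Moreover, $\overline\Gamma(M)=\Gamma(M)$ if and only if every state is isolated.*

PROOF. Let $W$ be a renewal channel of sufficiently small impurity. We claim that $y$ and $y'$ are aliased in $M^W$ exactly when $K_{\bar p_y}=K_{\bar p_{y'}}$.

If these laws agree, the symbols have the same exit law by Lemma 1 and are aliased. Conversely, let $f$ map symbols to aliasing classes, and let $V$ be the channel $W$ followed by $f$. Since $\beta(J_W,f)=0$, Lemma 3 gives $\lambda(V)\le1/4$. By Lemma 2, $V$ is injective on signed vectors. For aliased symbols, $K_{\bar p_y}(z,\cdot)V=K_{\bar p_{y'}}(z,\cdot)V$ for all $z$, and the claim follows.

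The claim gives $\overline\#(M)\le\rho(M)$. For the reverse inequality, take renewal distributions $p^1,\dots,p^n$ such that the laws $K_{p^i}$ differ from each other and from every $K_s$. Form a channel with $n$ extra symbols whose vectors are $\epsilon p^i$, and which otherwise reports the state exactly. This is a renewal channel, and its impurity vanishes with $\epsilon$. For small $\epsilon$ its $|\mathcal S|+n$ symbols are pairwise not aliased. Hence $\overline\#(M)\ge\rho(M)$.

Suppose next that every state is isolated, and let $g$ attain $\lambda(W)$. The mean distance from $\bar p_{y_0}$ to the point mass at $g(y_0)$ is at most $2\lambda(W)$. By Markov's inequality, $K_{\bar p_{y_0}}=K_{s_0}$ with probability $1-O(\lambda(W))$. The laws $K_s$ are distinct, so the claim gives $\Gamma(M^W)=\Gamma(M)+O(\lambda(W))$.

Finally, suppose that renewal distributions $p^n$ converge to the point mass at $s$, with $K_{p^n}\ne K_s$. Use one extra symbol with vector $\pi(s)p^n/2$, and otherwise report the state. For large $n$ this is a renewal channel. Its impurity tends to zero, and by the claim $\Gamma(M^W)\to\Gamma(M)+\pi(s)^2/2$. □

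Combining Theorems 3 and 4 with (2) answers the question of the introduction.

COROLLARY 2. *Suppose that $M$ has no aliased states. The least eventual bound on the number of states that a weakly consistent algorithm can guarantee, over all environments of $M$, is $\rho(M)$. Such an algorithm can guarantee $\mathrm{split}(F_T)\to0$ if and only if every state is isolated. With the corresponding size, Algorithm 1 achieves each guarantee for all such $M$ simultaneously.*

**Discussion:** The imitated models in this proof have no aliased states either. The lower bounds therefore hold even if weak consistency is required only on such models.

The bound on the number of states also does not need a complicated state map. Symbols that report the state leave the layout in Theorem 1 unchanged. The pieces for the extra symbols can be taken consecutively from the left end of each interval of $\sigma_0$, with small total length. The final state map is then piecewise constant, with at most $|\mathcal S|$ accumulation points of jumps.

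## 8. EXTENSION TO RESTRICTED MODEL FAMILIES

A domain expert may know something about the dynamics, such as a bound on the number of states, a sparsity pattern or a rank constraint. The algorithm then has to be consistent only on a family $\mathcal C$ of models.

*Definition 10.* A family $\mathcal C$ is *semialgebraic* if its models have fixed $\mathcal U$ and $\mathcal R$ and a bounded number of states, and if for each $k$ its transition laws on $\{1,\dots,k\}$ form a finite Boolean combination of polynomial inequalities. We take $\mathcal C$ to be closed under renaming states.

THEOREM 5. *Let $\mathcal C$ be a semialgebraic family of models without aliased states. The following are equivalent.*

1. *Some algorithm is weakly consistent on every $M\in\mathcal C$ and, in each of their environments, returns $|\mathcal S|$ states with probability tending to one.*
2. *Some algorithm almost surely has $\mathrm{merge}(F_T)\to0$ and $\mathrm{split}(F_T)\to0$, and eventually returns $|\mathcal S|$ states, in each of these environments.*
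3. *No $M\in\mathcal C$ has renewal channels $W$ of arbitrarily small impurity such that $M^W$ belongs to $\mathcal C$ and has more states than $M$.*

PROOF. Clearly 2 implies 1, and 1 implies 3 by Theorem 1. Assume 3.

Identify a model $M'$ with the window law $J_{M'}$ of its identity channel. This map is injective and semialgebraic. Thus $\mathcal C$ is a finite union of locally closed semialgebraic sets $A$ of window laws, each with a fixed number $k_A$ of states. Put

$$\gamma_A(J)=\min\{1,\ \mathrm{dist}(J,\overline A\setminus A)\}.$$

This function is continuous on $\overline A$ and positive exactly on $A$.

Use the grid of Algorithm 1, with channel $W_T$. For a piece $A$, a law $J\in A$ and a map $f$ from cells to $\{1,\dots,k_A\}$, define

$$d=\beta(\hat J,f)+\|f_*\hat J-J\|+\xi,\qquad h=\tau(d)/\gamma_A(J),$$

where $f_*\hat J$ is the empirical window law of the merged cells. The algorithm chooses a triple $(A_T,J_T,f_T)$ whose value $h_T$ is at most twice the infimum, and returns the cells merged by $f_T$.

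Let $M\in\mathcal C$ be the true model. By Lemma 5, almost surely $\|\hat J-J_{W_T}\|\le\xi$ for all large $T$. Consider the triple with $J=J_M$ and $f=g_T$, where $g_T$ attains $\lambda(W_T)$. Applying (9) to $W_T$ and to $W_T$ followed by $g_T$ gives $\beta(J_{W_T},g_T)\le8\lambda(W_T)$. Also $\|(g_T)_*J_{W_T}-J_M\|\le6\lambda(W_T)$. So $h\to0$ for this triple. Hence $h_T\to0$, and since $\gamma_A\le1$, the chosen triples have $d_T\to0$.

Let $V_T$ be $W_T$ followed by $f_T$. By (7) and Lemma 3, $\lambda(V_T)\to0$. Thus $\mathrm{merge}(F_T)\to0$, and eventually at least $|\mathcal S|$ states are returned.

It remains to exclude pieces with $k_A>|\mathcal S|$. By condition 3, choose $\lambda_0\in(0,1/4]$ such that no renewal channel of impurity at most $\lambda_0$ produces a larger member of $\mathcal C$. Consider the compact semialgebraic set of pairs $(V,J)$, where $V$ is a channel with $k_A$ symbols, $\lambda(V)\le\lambda_0$ and $J\in\overline A$.

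Suppose that such a pair has $J_V=J\in A$. Then $\Delta(J_V)=0$, so $V$ is a renewal channel by Lemma 2. The model $M^V$ has window law $J$ and so belongs to $\mathcal C$, contrary to the choice of $\lambda_0$. Therefore $J_V=J$ forces $\gamma_A(J)=0$, and the Łojasiewicz inequality gives

$$\gamma_A(J)\le C\|J_V-J\|^\alpha.$$

We have $\|J_{V_T}-J_T\|\le d_T$. If $A_T=A$ infinitely often, then along those times $h_T\ge\tau(d_T)/(Cd_T^\alpha)\to\infty$, a contradiction.

There are finitely many pieces, so eventually exactly $|\mathcal S|$ states are returned. As $\lambda(V_T)\to0$, they correspond bijectively to the true states with vanishing error. Hence $\mathrm{split}(F_T)\to0$. □

Condition 3 is a first order statement about real numbers. For a family given by rational coefficients, it is therefore decidable by quantifier elimination [3].

## 9. EXAMPLES

### 9.1 Systems whose state space can be recovered

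Suppose that the only renewal distributions are point masses. Then every symbol of a renewal channel determines the state, and the aliasing classes of $M$ pull back to a bisimulation of $M^W$. Hence $\overline\Omega(M)=\Omega(M)$ for both sizes, and Algorithm 1 converges to the correct state map, even if $M$ has aliased states.

PROPOSITION 1. *The only renewal distributions are point masses in each of the following cases.*

1. *The exit laws are linearly independent and the entrance laws are distinct.*
2. *The state chain is reversible and its transition matrix has distinct rows.*
3. *For some functions $a,b$ and some ordering of the states, both $\langle a,B_s\rangle$ and $\langle b,K_s\rangle$ are strictly increasing in $s$.*
4. *$P(r,s'|s,u)=\sum_{i=1}^d\phi_s(r,i|u)\,\mu_i(s')$, for almost every choice of the distributions $\phi_s(\cdot,\cdot|u)$ and $\mu_i$, provided that*
$$d\le|\mathcal S|\le|\mathcal U|(d-1)(d|\mathcal R|-1).$$

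PROOF. In case 1, a renewal distribution satisfies $\sum_sp(s)(B_s-B_p)\otimes K_s=0$, so $B_s=B_p$ on its support. This is a standard argument from tensor uniqueness theory [14].

In case 2, summing out actions and rewards turns both $B_s$ and $K_s$ into row $s$ of the transition matrix. The trace of (4) is then positive unless $p$ is a point mass. In case 3, the same conclusion follows by pairing (4) with $a\otimes b$.

In case 4, put $\mu(s)=(\mu_i(s))_i\in\mathbb R^d$. Each $\phi_s$ ranges over a set with nonempty interior in an affine hyperplane of a space of dimension $D=|\mathcal U|(d|\mathcal R|-1)+1$. Since $|\mathcal S|\ge d$, the linear maps that send $\phi_s$ to $K_s$ and $\mu(s)$ to $\pi(s)B_s$ are injective for almost every choice. So $N(p)$ has the same rank as

$$\sum_s\frac{p(s)}{\pi(s)}\,\mu(s)\otimes\phi_s.$$

We apply the trisecant lemma [4, Proposition 2.6]. It states that if an irreducible nondegenerate complex projective variety has codimension at least $k$, then the span of $k$ general points of the variety meets it only in those points. The rank one $d\times D$ matrices have codimension $(d-1)(D-1)\ge|\mathcal S|$.

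For almost every choice, the matrices $\mu(s)\otimes\phi_s$ are therefore linearly independent, and their span contains no other rank one direction. Normalizing the $\mu_i$ only rescales rows, which preserves this property. Thus $p$ is a point mass. □

The number of states can be far larger than the rank. For example, take distinct $a_1,\dots,a_n\in(-1,1)$ with sum zero. The transition matrix $(1+a_sa_{s'})/n$ has rank two and satisfies case 2 for every $n\ge2$.

### 9.2 A five-state system that needs six states

Let $\mathcal S=\mathbb Z_5$, with two actions:

- The first pays 0 and moves from $s$ to $s'$ with probability $\frac15\big(1+\cos\frac{2\pi(s-2s')}5\big)$.
- The second pays 1 with probability $\frac12\big(1+\sin\frac{2\pi s}5\big)$ and 0 otherwise, and moves to an independent uniform state.

The stationary law is uniform. The reward probabilities are distinct, so no states are aliased.

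Let $\zeta=e^{2\pi i/5}$. The law $K_s$ is an injective real affine function of $\zeta^s\in\mathbb C$, and $B_s$ is an injective real affine function of $\zeta^{2s}$. Hence $p$ is a renewal distribution exactly when the real and imaginary parts of $\zeta^s$ are uncorrelated with those of $\zeta^{2s}$ under $p$. With $a=\mathbb E_p\zeta^s$ and $b=\mathbb E_p\zeta^{2s}$, this reads

$$\bar b=ab,\qquad\bar a=a\bar b.$$

If $a=0$, then $b=0$ and $p$ is uniform. Otherwise $|b|=1$ and $p$ is a point mass. These six distributions have different laws $K_p$, so $\rho(M)=6$.

Every weakly consistent algorithm therefore returns at least six states infinitely often in some environment of this model. Algorithm 1 with $\Omega=\#$ eventually returns at most six in all of them.

### 9.3 Systems with fresh random contexts

Suppose that $M$ has no aliased states and that two of its states have the same entrance law. This happens whenever the state contains a nonconstant component that is drawn afresh at each step, such as a new customer's type. By (4), every mixture of the two states is a renewal distribution. Hence $\rho(M)=\infty$, and neither state is isolated.

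Theorem 5 shows which prior knowledge repairs this. Knowing the exact number of states suffices, since condition 3 is then vacuous. An upper bound alone does not suffice, by Corollary 1. An upper bound together with linear independence of the exit laws does, because the exit laws of $M^W$ span at most $|\mathcal S|$ dimensions.

It is not enough to know that no exit law is a mixture of the others. Take three equally likely states, drawn independently over time, with $r_t=s_t$. Read them through four symbols with posteriors

$$(1-\epsilon,\epsilon,0),\qquad(1-\epsilon,0,\epsilon),\qquad(0,1,0),\qquad(0,0,1).$$

The exit laws of $M$ form a triangle, and those of $M^W$ form a convex quadrilateral. The impurity vanishes with $\epsilon$, so condition 3 fails.

## 10. CONCLUSIONS

Whether a state space can be learned from unrestricted observations is decided by the dynamics of the hidden model. A mixture of states that carries information from the past to the future can be detected and discounted. A mixture that carries none can be mistaken for a state. We showed that this is the only obstruction, computed its exact cost for every finite model, and gave a criterion that attains it.

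Our upper bounds assume finitely many reward values and uniformly random actions. The constants in Theorem 2 come from compactness and from the Łojasiewicz inequality, and we have not made them explicit. Explicit constants, an efficient search over large grids, and unknown logging policies that depend on the observation remain open.
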